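# Imaginary Probes for DP-Muon: Minimax Bias and Stationarity without an Additive Privacy Term

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Fan showed that extrapolating real Gaussian probes reduces the conditional output bias of differentially private Muon to any fixed polynomial order, and they derived a stationarity bound from this. We strengthen both results using one imaginary probe. For an $m\times n$ block, the bias becomes $e^{-\Omega(H)}$, where $H$ is an explicit function of the noise, shape, regularizer and Newton–Schulz depth. We prove a matching lower bound for all corrections with bounded second moment, and locate the noise level beyond which correction is impossible. For a fixed map, the minimax bias is $\exp(-(2+o(1))\gamma^2/\nu^2)$. A probe at the accumulated noise scale also handles the noise stored in the momentum, despite adaptivity. At logarithmic depth, this replaces the stationarity bound $\mathcal X+\mathcal P$ by $O(\mathcal X+\sqrt{\mathcal X\mathcal P})$, where $\mathcal P$ is the privacy term and $\mathcal X$ contains no privacy-noise term. The privacy mechanism is unchanged.

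## 1 Introduction

Muon [8] updates a weight matrix by applying a short Newton–Schulz iteration to its momentum. Under differential privacy (DP), the momentum contains Gaussian noise of entrywise scale $\nu$. The iteration is nonlinear, so centered input noise produces a biased output.

Kim and Fan [10] study this effect for a smooth Newton–Schulz map with regularizer $\gamma$. Their bias theorem (Theorem 3.1 and its extension) gives bias $O(\nu^{2j+2})$ for a correction of order $j$. Its constants depend on the shape and depth, and its small parameter is $\sqrt{mn}\,\nu/\gamma$. Their stationarity theorem (Theorem 4.3) turns bias and moment bounds into a bound on the average nuclear norm of the gradient. That bound still charges additively for the noise in the momentum.

**Contributions and scope.** We improve both theorems by changing only the post-processing.

1. One complex evaluation of the map gives exponentially small bias and update norm close to one (Theorem 3.1). The constants are independent of shape and depth.
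2. The exponent and the admissible noise level are optimal up to constants (Theorem 3.2). For a fixed map we find the exact exponent (Theorem 3.3). In some regimes our bias is $e^{-\Omega(n)}$ while every fixed-order real correction has bias $1-o(1)$ (Proposition 3.4).
3. For every momentum parameter, we prove a stationarity bound with no additive privacy term, no orthogonalization defect and no small-bias condition (Theorem 4.1).

The stationarity theorem uses logarithmic depth and a regularizer matched to the noise. Like Theorem 4.3 of [10], it concerns matrix blocks only. We report no experiments.

**Related work.** Gaponov et al. [6] analyze private Muon with exact orthogonalization. They sharpen the clipping term of [10], and their privacy term remains additive. We improve the privacy term and do not incorporate their clipping refinement. Bhusal et al. [2] also address clipping.

Removing Gaussian bias with imaginary noise is a classical device for entire functions [13, 15]. Du et al. [5] survey and extend exact debiasing for private statistics. The map studied here has branch points and admits no unbiased estimator with bounded second moment. Polynomial-order bias reduction in Gaussian shift models is developed in [11].

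Li and Tsuchiya [12] identify the slope of the Newton–Schulz iterate at zero as the scale governing its accuracy and stability. The invariant complex region we use goes back to [9], and our growth exponent is the classical order of a Poincaré function. The proofs also use the numerical-range theorem of [3], random-sign priors as in [7], and momentum tracking as in [4, 10].

## 2 DP-Muon with an imaginary probe

### 2.1 Problem and private gradient mechanism

We use the mechanism of [10]. The objective $f$ is an average of $N$ deterministic per-example losses of a tuple $W$ of matrices. At step $t$, each record is included independently with probability $\pi$. Each included gradient is clipped globally to Frobenius norm at most $C_{\rm cl}$. Let $\bar G_t$ be the sum of the clipped gradients divided by the public constant $B=\pi N$. The release and momentum are

$$
\widetilde G_t=\bar G_t+\nu E_t,\qquad M_t=\beta M_{t-1}+\widetilde G_t,\qquad M_0=0,
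$$

where $E_t$ is standard Gaussian, $\nu=\sigma C_{\rm cl}/B>0$ and $0\le\beta<1$. The history through step $t$ is $\mathcal F_t$.

### 2.2 The smooth map at complex arguments

Transpose blocks so that $m\le n$, and put $d=mn$. We write $\|\cdot\|$ for the operator norm and $Z\cdot Z'=\sum_{j,k}Z_{jk}Z'_{jk}$, without conjugation. For integers $\kappa,q\ge1$, let

$$
P(u)=\sum_{j=0}^{\kappa}a_ju^j,\qquad a_j=4^{-j}\binom{2j}{j},\qquad \phi(z)=zP(1-z^2).
$$

Let $\phi_q$ be the $q$-fold iterate of $\phi$, and $\Phi$ the $q$-fold iterate of $Y\mapsto P(I-YY^\top)Y$. The Smooth-NS map of [10] is

$$
Q(Z)=\Phi\Big(Z\big/\sqrt{\gamma^2+Z\cdot Z}\Big).
$$

For real $Z$, $\|Q(Z)\|\le1$. With the principal square root and the ordinary transpose, the same formula is holomorphic wherever $\operatorname{Re}(\gamma^2+Z\cdot Z)>0$.

Define

$$
\mu=\phi'(0)=\prod_{j=1}^{\kappa}\Big(1+\frac1{2j}\Big),\qquad
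\Lambda=\mu^q,\qquad p=(\kappa+1)^q,\qquad
\rho=\frac{\log(2\kappa+1)}{\log\mu}.
$$

Since $\frac{j+1}{j}<(1+\frac1{2j})^2<\frac{2j+1}{2j-1}$, we have $\kappa+1<\mu^2<2\kappa+1$. Thus $\Lambda<p<\Lambda^2$ and $\rho>2$.

Except in Appendix D, the positive constants $c,C,c_1,C_1,\dots$ depend only on $\kappa$.

### 2.3 The update and its privacy

Set $Q^\tau(Z)=\operatorname{Re}Q(Z)$ if $\operatorname{Re}(\gamma^2+Z\cdot Z)>0$ and $\|\operatorname{Re}Q(Z)\|\le\tau$. Otherwise set $Q^\tau(Z)=0$. Our update is, blockwise,

$$
O_t=Q^\tau(M_t+\mathrm i\,\tilde\nu_tU_t),\qquad W_t=W_{t-1}-\eta O_t, \tag{1}
$$

where $U_t$ is a fresh standard Gaussian matrix and $\tilde\nu_t$ is a public probe scale. It costs one complex Newton–Schulz evaluation and one norm test. Since (1) is post-processing, the privacy guarantee of [10, Theorem 2.1] holds unchanged.

## 3 Minimax bias correction

### 3.1 The conditional target and an exponential bound

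Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and the current lot, and put $A_t=\beta M_{t-1}+\bar G_t$. Then $M_t=A_t+\nu E_t$, with $E_t$ independent of $\mathcal G_t$. As in [10], the target is $Q(A_t)$. Define

$$
S=\frac{\gamma^2}{\nu^2},\qquad
\vartheta=\frac{\Lambda\nu\sqrt n}{\gamma},\qquad
H_*=\Big(\frac S{\Lambda^2}\Big)^{\rho/(\rho-2)},\qquad
H=\min\Big\{S,\ \frac{S^2}{d},\ H_*\Big\}.
$$

The power $\rho/(\rho-2)$ is about $3.82$ for $\kappa=1$ and $4.57$ for $\kappa=2$. If $\vartheta\le1$, each term of the minimum is at least $\vartheta^{-2}$, so $H\ge\vartheta^{-2}\ge1$.

**Theorem 3.1 (Fully adaptive exponential bias).** There are $c_1,C_1$ with the following property. If $\vartheta\le1$, then (1) with $\tilde\nu_t=\nu$ and $\tau=C_1e^{c_1H}$ satisfies

$$
\big\|\mathbb E[O_t\mid\mathcal G_t]-Q(A_t)\big\|\le Ce^{-cH},\qquad
\mathbb E\big[(\|O_t\|-1)_+^2\mid\mathcal G_t\big]^{1/2}\le C\vartheta^2 .
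$$

The law of $E_t+\mathrm iU_t$ is invariant under multiplication by $e^{\mathrm i\theta}$. The mean value property therefore removes the bias exactly on any rotation-invariant, star-shaped set where $Q$ is holomorphic. Appendices A and B construct such a set, of probability $1-Ce^{-cH}$, and bound $Q$ on it uniformly in shape and depth.

### 3.2 Optimality

A *correction rule* is any measurable, possibly randomized, function $O$ of $M=A+\nu E$. For $K\ge1$, let

$$
\mathfrak b_K=\inf\Big\{\sup_A\|\mathbb E_AO-Q(A)\|\ :\ \sup_A\mathbb E_A\|O\|^2\le K^2\Big\}.
$$

This is the form of guarantee proved in [10]: the rule sees the current momentum, and its bounds hold at every pre-noise state.

**Theorem 3.2 (Matching lower bounds).**

1. If $\vartheta\le1$, then $\mathfrak b_K\ge K^{-C}e^{-CH}$.
2. If $\vartheta>K$, then $\mathfrak b_K\ge\big(1-(K/\vartheta)^{2/3}\big)^{3/2}$.

Together with Theorem 3.1, this gives

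$$
\log\frac1{\mathfrak b_2}\asymp
\min\bigg\{\frac{\gamma^2}{\nu^2},\ \frac{\gamma^4}{mn\,\nu^4},\ \Big(\frac{\gamma}{\Lambda\nu}\Big)^{2\rho/(\rho-2)}\bigg\}
\qquad\text{whenever }\vartheta\le c,
$$

uniformly in $m,n,q,\gamma,\nu$. As $\vartheta\to\infty$, $\mathfrak b_2$ tends to $1$, the bias of the zero rule.

The three terms come from the branch point of the normalization, the difficulty of estimating $\|A\|_F^2$, and the growth of $\phi_q$ along the imaginary axis. Appendix C proves the theorem.

**Theorem 3.3 (Exact small-noise exponent).** For fixed $m,n,\kappa,q,\gamma$ and $K>1$,

$$
\lim_{\nu\to0}\frac{\nu^2}{\gamma^2}\log\frac1{\mathfrak b_K}=2 .
$$

The upper bound uses a frequency cutoff (Appendix D). We do not claim that this rule is efficient, or that (1) attains the constant $2$.

### 3.3 Separation from real probes

Write $\mathsf P_sQ(A)=\mathbb EQ(A+sE)$. Each correction in [10] has mean $\sum_j\lambda_j\mathsf P_{s_j}Q(A)$ with all $s_j\ge\nu$.

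**Proposition 3.4.** If $\vartheta\le1$ and $d\ge4$, the worst-case bias of such a correction is at least

$$
\sup_{u>0}\bigg\{\frac u{\sqrt{1+u^2}}-(u+3)\sqrt{\frac S{d-3}}\ \sum_j|\lambda_j|\bigg\}.
$$

The proof is in Appendix C.3. For example, fix $q$ and take $m=n\to\infty$ with $S=n^{3/2}$. Every real correction of fixed order and strength has worst-case bias at least $1-o(1)$. The update (1) has bias $e^{-\Omega(n)}$ and second moment at most $1+o(1)$.

## 4 Finite-horizon optimization guarantees

### 4.1 Matrix geometry and the nonprivate terms

Let there be $L_m$ blocks, of shapes $m_\ell\le n_\ell$, and set $R=\sum_\ell m_\ell$ and $D=\sum_\ell m_\ell n_\ell$. For tuples, $\|\cdot\|$ is the largest block operator norm. Its dual $\|\cdot\|_*$ is the sum of the block nuclear norms. As in [10], assume

$$
\|\nabla f(W)-\nabla f(W')\|_*\le L\|W-W'\|,\qquad f(W_0)-\inf f\le D_0. \tag{2}
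$$

Put $g_t=\nabla f(W_{t-1})$ and $\bar g_t=\mathbb E[\bar G_t\mid\mathcal F_{t-1}]$. The clipping bias $\mathcal B_T=\max_{t\le T}\mathbb E\|\bar g_t-g_t\|_*$ is at most the clipping residual of [10]. Define

$$
s_t=\sum_{j=0}^{t-1}\beta^j,\qquad
\nu_t^2=\nu^2\sum_{j=0}^{t-1}\beta^{2j},\qquad
\Gamma_T=\frac1T\sum_{t=1}^T\frac{\nu_t}{\nu s_t}.
$$

The factor $\Gamma_T$ depends only on $\beta$ and $T$, and is the one in [10]. For a free parameter $h\ge1$, set $\bar n_\ell=n_\ell+h+\log L_m$, $\bar n=\max_\ell\bar n_\ell$, and

$$
\mathcal X_0=\frac{D_0}{\eta T}+\frac{L\eta}{1-\beta}+\mathcal B_T+C_{\rm cl}\sqrt{\frac{R(1-\pi)}B}\,\Gamma_T,\qquad
\mathcal X=\mathcal X_0+e^{-h}\sqrt R\,C_{\rm cl}.
$$

### 4.2 Stationarity and comparison of certificates

At any depth, if every block has $\vartheta_\ell\le1$, Theorem 3.1 supplies the bias and moment hypotheses of [10, Theorem 4.3] with $b=C\max_\ell e^{-cH_\ell}$ and $K=1+C(\sum_\ell\vartheta_\ell^4)^{1/2}$. That substitution leaves the older noise in the bound. To treat it as well, we probe at the accumulated scale $\nu_t$.

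**Theorem 4.1 (Stationarity without an additive privacy term).** Assume (2), and let the depth satisfy

$$
q\,\log\frac{\kappa+1}{\mu}\ \ge\ \log\max_\ell m_\ell .
$$

Run (1) with $\tilde\nu_t=\nu_t$, regularizers $\gamma_{\ell,t}=240\,\Lambda\nu_t\sqrt{\bar n_\ell}$, and the constant threshold $\tau=C_2$ of Lemma A.3. Then, for all $\nu,\eta>0$, $\beta\in[0,1)$ and $T\ge1$,

$$
\frac1T\sum_{t=1}^T\mathbb E\|g_t\|_*\le C\bigg(\mathcal X+\Big(\mathcal X\,\nu\Gamma_T\sum_\ell m_\ell\sqrt{\bar n_\ell}\Big)^{1/2}\bigg), \tag{3}
$$

$$
\frac1T\sum_{t=1}^T\mathbb E\|g_t\|_F\le C\Big(\mathcal X+\big(\mathcal X\,\nu\Gamma_T\sqrt{\bar n}\big)^{1/2}\Big). \tag{4}
$$

Section 3.2 of [10] identifies the obstacle to using the accumulated scale: the gradients depend on the earlier noise. We show that the alignment $G\cdot Q(G+V)$ is Lipschitz in the nuclear norm of $G$, with a dimension-free constant. We then telescope along the gradient path and apply the mean value property to each increment, using only the noise that comes after it. The increments cost $O(L\eta/(1-\beta))$ in total, the order of the momentum drift already present. Appendix E gives the proof.

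To compare bounds, put $\mathcal P=\sqrt{RD}\,\nu\Gamma_T$. The bounds of Theorems 4.3 and F.1 in [10] are at least $(\mathcal X_0+\mathcal P)/2$, whatever depth, regularizer and correction are used. For one block, the bound of [6] has an additive term of order $m\sqrt n\,\nu\sqrt{1-\beta}$, which is the long-horizon order of $\mathcal P$.

If $h+\log L_m\le D/R$, then $\sum_\ell m_\ell\sqrt{\bar n_\ell}\le\sqrt{2RD}$, and (3) becomes

$$
O\big(\mathcal X+\sqrt{\mathcal X\mathcal P}\big).
$$

This range of $h$ allows $\mathcal X-\mathcal X_0$ to be exponentially small in the average width $D/R$. Up to that remainder and a constant factor, (3) is never larger than the bounds of [10]. It is smaller by a factor of order $\sqrt{\mathcal X/\mathcal P}$ when privacy noise dominates.

For instance, fix $\nu$ and $\beta$, use full batches, and suppose clipping is inactive. With $\eta\asymp T^{-1/2}$ and $h\asymp\log T$, (3) is $\widetilde O(T^{-1/4})$. The earlier bounds stay above a positive constant.

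### 4.3 A fixed privacy budget

Let $\varrho=\big(\sqrt{\log(1/\delta)+\varepsilon}-\sqrt{\log(1/\delta)}\big)^2$. For $\pi=1$, the multiplier $\sigma=\sqrt{T/(2\varrho)}$ gives $(\varepsilon,\delta)$-DP [10, Appendix H]. We treat $L$ and $D_0$ as public.

**Corollary 4.2.** In Theorem 4.1, use this calibration, and suppose $\mathcal B_T=0$ and $T'=(1-\beta)T\ge1$. Take $\eta=\sqrt{D_0(1-\beta)/(LT)}$ and $h=1+\log_+\big(C_{\rm cl}\sqrt{RT'/(LD_0)}\big)$. Then

$$
\frac1T\sum_{t=1}^T\mathbb E\|g_t\|_F\le C\sqrt{\frac{LD_0}{T'}}+C(LD_0\,\bar n)^{1/4}\Big(\frac{C_{\rm cl}}{N\sqrt\varrho}\Big)^{1/2}.
$$

*Proof.* We have $\mathcal X\le3\sqrt{LD_0/T'}$. By [10, Lemma E.1], $\Gamma_T\le C/(T\sqrt{1-\beta})+C\sqrt{1-\beta}$. Hence $\nu\Gamma_T\le CC_{\rm cl}\sqrt{T'}/(N\sqrt\varrho)$. Substitute in (4). ∎

For one $n\times n$ block, the dimension factor is $n^{1/4}$ up to logarithms. The nuclear-norm bounds for Muon in [6, 10], optimized and converted to the Frobenius norm, give $n^{3/4}$. The optimized fixed-budget rate in the nuclear norm itself is unchanged. We make no comparison with optimizers outside the Muon family; variance reduction gives a better power of $N$ under per-example smoothness [1].

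## 5 Conclusion

A single imaginary probe attains the minimax bias exponent for Smooth-NS, up to constants and uniformly in shape and depth. At the accumulated noise scale, it also removes the additive privacy term from the stationarity bound. Combining this bound with the clipping analysis of [6], and treating the tuned polynomial of [8], remain open.

## A Newton–Schulz maps in the complex domain

Since $Q_\gamma(Z)=Q_1(Z/\gamma)$, we take $\gamma=1$ in Appendices A–D. Thus $S=\nu^{-2}$.

### A.1 Scalar estimates

Lemma B.2 of [10] gives the polynomial identities

$$
\phi'(z)=\mu(1-z^2)^\kappa,\qquad 1-\phi(z)^2=\sum_{j=\kappa+1}^{2\kappa+1}r_j(1-z^2)^j,
$$

with $r_j\ge0$ and $\sum_jr_j=1$. By induction and the chain rule, whenever $|1-z^2|\le1$,

$$
|1-\phi_q(z)^2|\le|1-z^2|^p,\qquad |\phi_q'(z)|\le\Lambda|1-z^2|^{p-1}. \tag{5}
$$

Write $F(t)=\phi_q(t/\sqrt{1+t^2})$.

**Lemma A.1.**

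(a) For $t\ge0$, $F(t)\ge\Lambda t/\sqrt{1+\Lambda^2t^2}$. For $x\in[0,1]$, $\Lambda x/(1+\Lambda x)\le\phi_q(x)\le\Lambda x$.

(b) For all $z\in\mathbb C$, $|\phi_q(z)|\le\exp(C|\Lambda z|^\rho)$. The function $y\mapsto|\phi_q(\mathrm iy)|$ increases on $[0,\infty)$, and is at least $\exp(c(\Lambda y)^\rho)$ for $2e/\Lambda\le y\le1$.

(c) Let $z=\omega x+w$ with $x\in[-1,1]$ and $|\omega-1|\le1/5$. Then $|\phi_q(z)|\le\sqrt2\exp(C|\Lambda w|^\rho)$. If $|\Lambda w|\le1$, then also $|z^2\phi_q'(z)|\le C\Lambda/p$.

*Proof.* (a) The weights $a_j/\mu$ decrease and sum to one, so their mean index is at most $\kappa/2$. The AM–GM inequality gives $\mu u^{\kappa/2}\le P(u)\le\mu$ on $[0,1]$. With $u=1-x^2$ and $1-\phi(x)^2\le u^{\kappa+1}$, we get

$$
\frac{\phi(x)^2}{1-\phi(x)^2}\ge\mu^2\frac{x^2}{1-x^2},\qquad \phi(x)\le\mu x.
$$

Iterating these inequalities proves (a).

(b) Let $k=2\kappa+1=\mu^\rho$ and $\psi(y)=yP(1+y^2)$, with iterates $\psi_j$. Then $\psi$ is increasing, $|\phi_q(z)|\le\psi_q(|z|)$, and $|\phi_q(\mathrm iy)|=\psi_q(y)$.

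On $[0,1]$ we have $\psi(y)\le\mu ye^{Cy^2}$. If $r_0\le1/2$ is small enough and $\mu^jy\le r_0$, induction gives

$$
\psi_j(y)\le\mu^jy\exp\Big(4C\sum_{l<j}\mu^{2l}y^2\Big)\le2\mu^jy\le1 .
$$

Also $\psi(y)\le C\max(1,y)^k$, so $\log\psi_j(y)\le k^j(C+\log_+y)$ for all $y>0$.

The first estimate proves the upper bound when $\Lambda y\le r_0$, and the second when $y>r_0$. Otherwise, take the largest $j<q$ with $\mu^jy\le r_0$. Then

$$
\log\psi_q(y)\le\log\psi_{q-j}(1)\le Ck^{q-j}\le C(\mu\Lambda y/r_0)^\rho .
$$

For the lower bound, use $\psi(y)\ge\mu y$ and $\psi(y)/2\ge(y/2)^k$. Let $j$ be least with $\mu^jy\ge2e$, so that $1\le j\le q$. Then $\log\psi_q(y)\ge k^{q-j}\ge(\Lambda y/(2e\mu))^\rho$.

(c) Suppose $|w|\le|x|/5$. Then $z=\omega'x$ with $|\omega'-1|\le2/5$, and

$$
|1-z^2|\le1-x^2+x^2|1-\omega'^2|\le1-x^2/25 .
$$

By (5), $|\phi_q(z)|\le\sqrt2$ and $|z^2\phi_q'(z)|\le2\Lambda x^2e^{-(p-1)x^2/25}\le C\Lambda/p$.

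Otherwise $|z|\le7|w|$, and (b) gives the first claim. If also $|\Lambda w|\le1$, Cauchy's estimate on a circle of radius $1/\Lambda$ gives $|\phi_q'(z)|\le C\Lambda$. Hence $|z^2\phi_q'(z)|\le C/\Lambda\le C\Lambda/p$. ∎

### A.2 Matrix estimates

We use the theorem of Crouzeix and Palencia [3]: for any square complex matrix $\mathcal D$ and polynomial $\varphi$, the norm $\|\varphi(\mathcal D)\|$ is at most $1+\sqrt2$ times the maximum of $|\varphi|$ on the numerical range of $\mathcal D$.

**Lemma A.2.** Let $X$ be real with $\|X\|\le1$, let $V$ be complex, and let $|\omega-1|\le1/5$. Put $Y=\omega X+V$ and $\epsilon=|\omega-1|+\Lambda\|V\|$. Then

$$
\|\Phi(Y)\|\le4e^{C(\Lambda\|V\|)^\rho},\qquad
\|\operatorname{Re}\Phi(Y)\|\le1+C\epsilon^2e^{C(\Lambda\|V\|)^\rho}.
$$

*Proof.* Let $\mathcal D(Y)=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$. Then $\|\mathcal D(Y)\|=\|Y\|$ and $\mathcal D(\Phi(Y))=\phi_q(\mathcal D(Y))$. Since $\mathcal D(X)$ is Hermitian, the numerical range of $\mathcal D(Y)$ lies in

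$$
\{\omega x+w:\ x\in[-1,1],\ |w|\le\|V\|\}. \tag{6}
$$

The theorem of [3] and Lemma A.1(c) give the first bound. This implies the second when $\epsilon\ge1/20$, and the case $\epsilon=0$ is immediate.

For $0<\epsilon<1/20$, expand

$$
\Phi\big((\operatorname{Re}\omega+\zeta\operatorname{Im}\omega)X+\operatorname{Re}V+\zeta\operatorname{Im}V\big)=\sum_j\Phi_j\zeta^j .
$$

The matrices $\Phi_j$ are real. By the first bound, the sum has norm at most $C$ for $|\zeta|\le1/(10\epsilon)$. Hence $\|\Phi_j\|\le C(10\epsilon)^j$. At $\zeta=\mathrm i$, only even $j$ contribute to the real part, so $\|\operatorname{Re}\Phi(Y)-\Phi_0\|\le C\epsilon^2$. Finally, $\Phi_0$ is the image of a real matrix of norm at most $1+\epsilon$. By (5), $\|\Phi_0\|\le1+C\epsilon^2$. ∎

For real $A$ and complex $V$, set

$$
\chi=\sqrt{1+\|A\|_F^2},\qquad X=A/\chi,\qquad \xi=(2A\cdot V+V\cdot V)/\chi^2 .
$$

If $|\xi|\le1/4$, then $A+V$ lies in the domain of $Q$, and

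$$
Q(A+V)=\Phi(\omega X+\omega V/\chi),\qquad \omega=(1+\xi)^{-1/2},\qquad |\omega-1|\le\tfrac23|\xi|. \tag{7}
$$

**Lemma A.3 (Lipschitz alignment).** Suppose $m\Lambda\le p$ and $20\Lambda\|V\|\le1$. For all real $A,A'$, the matrix $A+V$ lies in the domain of $Q$, $\|Q(A+V)\|\le C_2$, and

$$
|A\cdot Q(A+V)-A'\cdot Q(A'+V)|\le C\|A-A'\|_* .
$$

*Proof.* We have $m\le p/\Lambda\le\Lambda$. Thus $\|V\|_F\le1/20$, $|\xi|\le1/10$ and $|\omega-1|\le1/15$. Write $V'=\omega V/\chi$ and $Y=\omega X+V'$, so that $\Lambda\|V'\|\le1$ and $\|Y\|\le2$. Lemma A.2 bounds $Q(A+V)=\Phi(Y)$.

The map $\Phi$ is the gradient of the trace of a polynomial in $YY^\top$. Its derivative $\Phi'(Y)$ is therefore symmetric for the bilinear product. Put $\dot\Phi_1=\Phi'(Y)[\omega X]$ and $\dot\Phi_2=\Phi'(Y)[Y]$. Apply Lemma A.2 and Cauchy's estimate to $\Phi((1+\zeta)\omega X+V')$ and $\Phi((1+\zeta)Y)$ on $|\zeta|\le1/10$. This gives $\|\dot\Phi_1\|,\|\dot\Phi_2\|\le C$.

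The derivative of $Y$ with respect to $A$, in direction $\Delta$, is $(\omega/\chi)(\Delta-(Y\cdot\Delta)Y)$. Hence the gradient of $A\mapsto A\cdot Q(A+V)$ is

$$
\Phi(Y)+\dot\Phi_1-(\dot\Phi_1\cdot Y)\,Y.
$$

By duality it suffices to bound its operator norm, and so to bound $\dot\Phi_1\cdot Y$. Symmetry gives

$$
\dot\Phi_1\cdot Y=(Y-V')\cdot\dot\Phi_2=\tfrac12\operatorname{tr}\big[\mathcal D(Y)^2\phi_q'(\mathcal D(Y))\big]-V'\cdot\dot\Phi_2 .
$$

The last term has modulus at most $Cm/\Lambda\le C$. The matrix $\mathcal D(Y)$ has at most $2m$ nonzero eigenvalues, counted with multiplicity. They lie in the set (6), with $V'$ in place of $V$. By Lemma A.1(c), the trace has modulus at most $Cm\Lambda/p\le C$. ∎

## B Proof of the exponential bias bound

Let $\Xi=E+\mathrm iU$. We use two facts. First, $\mathbb E\|E\|\le2\sqrt n$ and Gaussian concentration for $\|E\|+\|U\|$ give

$$
\Pr\{\|\Xi\|>4\sqrt n+y\}\le e^{-y^2/4}\qquad(y\ge0). \tag{8}
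$$

Second, let $\Omega$ be compact with $\zeta\Omega\subset\Omega$ for all $|\zeta|\le1$, and let $\varphi$ be holomorphic near $\Omega$. Then

$$
\mathbb E\big[\varphi(\Xi)\mathbf 1_\Omega(\Xi)\big]=\varphi(0)\Pr\{\Xi\in\Omega\}. \tag{9}
$$

To see this, replace $\Xi$ by $e^{\mathrm i\theta}\Xi$, which has the same law, and average over $\theta$. The identity also holds for tuples of blocks.

*Proof of Theorem 3.1.* Condition on $\mathcal G_t$, and use (7) with $A=A_t$ and $V=\nu\Xi$. For a small constant $c_0$, put

$$
a=2\nu|X\cdot\Xi|+\nu^2|\Xi\cdot\Xi|,\qquad y=(\|\Xi\|-4\sqrt n)_+,\qquad
\Omega=\{a\le1/4,\ y^2\le4c_0H\}.
$$

Then $|\xi|\le a$, and $\Omega$ satisfies the hypotheses of (9).

*Probability of $\Omega$.* The real and imaginary parts of $X\cdot\Xi$ are centered Gaussians of variance at most one. The variable

$$
\Xi\cdot\Xi=\sum_{j,k}\big(E_{jk}^2-U_{jk}^2+2\mathrm iE_{jk}U_{jk}\big)
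$$

is a sum of $d$ independent centered subexponential variables. Bernstein's inequality gives

$$
\Pr\{a>1/4\}\le Ce^{-c\min(S,S^2/d)},\qquad (\mathbb Ea^8)^{1/8}\le C(\nu+\nu^2\sqrt d)\le C\vartheta .
$$

With (8), this yields $\Pr(\Omega^c)\le Ce^{-c_0H}$ for small $c_0$.

*Size on $\Omega$.* On $\Omega$, the matrix $V'=\omega\nu\Xi/\chi$ satisfies $\Lambda\|V'\|\le\frac65(4\vartheta+\Lambda\nu y)$. Moreover,

$$
(\Lambda\nu y)^\rho=y^2(y^2/H_*)^{(\rho-2)/2}\le(4c_0)^{(\rho-2)/2}y^2 .
$$

Since $\rho>2$, we may choose $c_0$ so that the exponential factors in Lemma A.2 are at most $Ce^{y^2/32}$. Thus $\|Q(A+\nu\Xi)\|\le C_1e^{c_0H/8}=:\tau$ on $\Omega$, and no truncation occurs there.

*Bias.* By (9), $\mathbb E[O_t\mathbf 1_\Omega]=Q(A)\Pr(\Omega)$. The bias is therefore at most $(\tau+1)\Pr(\Omega^c)\le Ce^{-7c_0H/8}$.

*Moment.* Lemma A.2 gives

$$
(\|O_t\|-1)_+\le C(a+\Lambda\nu\|\Xi\|)^2e^{y^2/32}+\tau\mathbf 1_{\Omega^c}.
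$$

By (8) and the moment bound on $a$, we have $\mathbb Ee^{y^2/8}\le2$ and $\mathbb E(a+\Lambda\nu\|\Xi\|)^8\le C\vartheta^8$. Cauchy–Schwarz yields

$$
\mathbb E(\|O_t\|-1)_+^2\le C\vartheta^4+Ce^{-3c_0H/4}\le C\vartheta^4,
$$

where the last step uses $H\ge\vartheta^{-2}$. ∎

## C Lower bounds

Fix a rule with second moment at most $K^2$ and worst-case bias $b$. We may assume $b\le1$. Let $o(M)=\mathbb E[O_{11}\mid M]$ and

$$
g(t)=\mathbb E_0\big[o(M)\exp(StM_{11}-St^2/2)\big].
$$

This function is entire. For real $t$, it is the mean of $O_{11}$ at $A=te_1e_1^\top$. Taking the modulus inside the expectation, we obtain

$$
|g-F|\le b\ \text{ on }\mathbb R,\qquad |g(x+\mathrm iy)|\le Ke^{Sy^2/2}. \tag{10}
$$

### C.1 Proof of Theorem 3.2(1)

Let $\mathcal U=\{u:1/4<|u|<3,\ |u\pm\mathrm i|>1/4\}$. Suppose $\Delta$ is holomorphic on $\mathcal U$, with $|\Delta|\le\mathsf M$ there for some $\mathsf M\ge1$, and $|\Delta|\le b$ on $[1,2]$. Apply the two-constants theorem [14] on the connected domain $\mathcal U\setminus[1,2]$. It gives $|\Delta(u)|\le b^{\alpha}\mathsf M$ for $u\in\{-1,-1/2\}$, where $\alpha\in(0,1)$ is the smaller harmonic measure of the slit at these two points. The constant $\alpha$ is absolute. Consequently,

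$$
|\Delta(u)-\Delta(u')|\ge1\ \text{ for some }u\in\{-1,-\tfrac12\},\ u'\in[1,2]
\quad\Longrightarrow\quad b\ge(2\mathsf M)^{-1/\alpha}. \tag{11}
$$

**Step 1: the branch point.** Take

$$
\Delta(u)=g\Big(\frac{u-u^{-1}}2\Big)-\phi_q\Big(\frac{u^2-1}{u^2+1}\Big).
$$

For $u>0$ this is $(g-F)((u-u^{-1})/2)$, so $|\Delta|\le b$ on $[1,2]$. By (10) and Lemma A.1(b), $|\Delta|\le Ke^{CS}+e^{C\Lambda^\rho}$ on $\mathcal U$. Also $\Delta(-1/2)-\Delta(2)=2F(3/4)\ge6/5$. By (11),

$$
b\ge K^{-C}e^{-C(S+\Lambda^\rho)}. \tag{12}
$$

**Step 2: the unknown Frobenius norm.** Suppose $m\ge2$, and put $d'=(m-1)(n-1)\ge d/4$ and $a=1/\Lambda$. Let $A=\operatorname{diag}(a,t\Theta)$, where the $(m-1)\times(n-1)$ matrix $\Theta$ has independent uniform entries $\pm d'^{-1/2}$. For every $\Theta$,

$$
Q(A)_{11}=\phi_q\big(a/\sqrt{1+a^2+t^2}\big).
$$

Relative to $t=0$, the likelihood ratio of the mixture is

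$$
\ell_t=\mathbb E_\Theta\exp\big(t\sqrt S\,\Theta\cdot E'-St^2/2\big),
$$

where $E'$ is the corresponding block of $E$. It is even and entire in $t$. With an independent copy $\Theta'$, for complex $t$,

$$
\mathbb E|\ell_t|^2=\mathbb Ee^{S|t|^2\Theta\cdot\Theta'}=\cosh(S|t|^2/d')^{d'}\le e^{S^2|t|^4/(2d')}.
$$

Thus $\mathbb E_{\operatorname{diag}(a,0)}[o\,\ell_t]=G(t^2)$, where $G$ is entire and $|G(s)|\le Ke^{S^2|s|^2/d}$. Take

$$
\Delta(u)=G\big((1+a^2)(u^2-1)\big)-\phi_q\Big(\frac a{u\sqrt{1+a^2}}\Big).
$$

Then $|\Delta|\le b$ on $[1,2]$, and $|\Delta|\le Ke^{CS^2/d}+C$ on $\mathcal U$. Also $\Delta(-1)-\Delta(1)=2F(1/\Lambda)\ge\sqrt2$. By (11),

$$
b\ge cK^{-C}e^{-CS^2/d}. \tag{13}
$$

**Step 3: growth on the imaginary axis.** Let $J=C_3(H_*+\log K)$ with $C_3$ large, and define $y>0$ by $(\Lambda y)^\rho=J$. Then $\Lambda y\ge2e$ and

$$
Sy^2=H_*^{1-2/\rho}J^{2/\rho}\le C_3^{-(1-2/\rho)}J .
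$$

If $y>1/4$, then $S+\Lambda^\rho\le CJ$, and (12) gives $b\ge e^{-CJ}$.

Suppose $y\le1/4$. Lemma A.1(b) gives $|F(\mathrm iy)|\ge e^{cJ}$. For large $C_3$, (10) gives $|g(\mathrm iy)|\le e^{cJ/2}$, and so $|(F-g)(\mathrm iy)|\ge1$.

On the strip $0\le\operatorname{Im}t\le2y$, the map $t\mapsto t/\sqrt{1+t^2}$ has derivative of modulus at most $2$. Its values therefore lie within $4y$ of $[-1,1]$. Lemma A.1(c) and (10) give $|F-g|\le e^{CJ}$ on the strip. The three-lines theorem yields $1\le(be^{CJ})^{1/2}$.

In both cases,

$$
b\ge K^{-C}e^{-CH_*}. \tag{14}
$$

**Conclusion.** If $H=H_*$, use (14). If $H=S$, then $S\le H_*$, which is equivalent to $\Lambda^\rho\le S$; use (12). Otherwise $H=S^2/d<S$. Then $d>S\ge n$, so $m\ge2$; use (13). Constant prefactors are absorbed because $H\ge1$. ∎

### C.2 Proof of Theorem 3.2(2)

Let $v$ be uniform on $\{\pm n^{-1/2}\}^n$ and $A=(u/\Lambda)e_1v^\top$ with $u>0$. Then $e_1^\top Q(A)v=F(u/\Lambda)$.

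Put $s=u/\vartheta$. The posterior mean of $\sqrt n\,v_j$ is $\tanh(sM_{1j}/\nu)$. Its second moment equals its correlation with $\sqrt n\,v_j$, which is $\mathbb E\tanh(s^2+sE_{11})$. This is at most $s^2$, since $\tanh$ is odd and $1$-Lipschitz. By Lemma A.1(a) and Cauchy–Schwarz,

$$
\frac u{\sqrt{1+u^2}}-b\le\mathbb E[e_1^\top Ov]\le K\big(\mathbb E\,|\mathbb E[v\mid M]|^2\big)^{1/2}\le\frac{Ku}\vartheta .
$$

Choose $u$ with $1+u^2=(\vartheta/K)^{2/3}$. ∎

### C.3 Proof of Proposition 3.4

Take $A=(u/\Lambda)e_1e_1^\top$, so that $\|Q(A)\|\ge u/\sqrt{1+u^2}$. Let $M=A+sE$ with $s\ge\nu$. Lemma A.1(a) gives $\|Q(M)\|\le\Lambda\|M\|/\|M\|_F$.

We have $(\mathbb E\|M\|^2)^{1/2}\le u/\Lambda+3s\sqrt n$. Dropping the $(1,1)$ entry gives $\mathbb E\|M\|_F^{-2}\le s^{-2}/(d-3)$. Hence

$$
\|\mathsf P_sQ(A)\|\le\frac{u/s+3\Lambda\sqrt n}{\sqrt{d-3}}\le(u+3)\sqrt{\frac S{d-3}} .
$$

The triangle inequality completes the proof. ∎

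## D Proof of the exact exponent

In this appendix, constants may depend on everything except $S$, and $S\to\infty$.

**Upper bound.** Fix $y\in(0,1)$. On the tube $\|\operatorname{Im}Z\|_F\le y$,

$$
\operatorname{Re}(1+Z\cdot Z)\ge1-y^2+\|\operatorname{Re}Z\|_F^2,
$$

so $Q$ is holomorphic and bounded there. Let $w$ be smooth and supported in $j+[-1,1]^d$ with $j\in\mathbb Z^d$, and let $\check w$ be its inverse Fourier transform. Shift the contour in $\check w*Q$ by $\mathrm iv$, where $v=yj/|j|$, or $v=0$ if $j=0$. This replaces $w(\xi)$ by $w(\xi)e^{-\xi\cdot v}$ and $Q$ by a bounded translate. Therefore

$$
\|\check w*Q\|_\infty\le Ce^{-y|j|}\|w\|_{C^{d+1}}. \tag{15}
$$

Choose a smooth, real, even $\varphi$ supported in $[-1,1]^d$ whose translates $\varphi_j=\varphi(\cdot-j)$ sum to one. By (15), $Q=\sum_j\check\varphi_j*Q$ with uniform convergence. Define the real-valued rule

$$
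O=\sum_{|j|\le2y^2S}\big(e^{|\xi|^2/(2S)}\varphi_j\big)^\vee*Q .
$$

Gaussian averaging cancels the exponential multiplier. The bias is thus at most

$$
\sum_{|j|>2y^2S}\|\check\varphi_j*Q\|_\infty\le CS^de^{-2y^3S}.
$$

On the support of a retained $\varphi_j$, the ratio $|\xi|/S$ is bounded and $|\xi|^2/(2S)\le y^2|j|+C$. Hence

$$
\big\|(e^{|\xi|^2/(2S)}-1)\varphi_j\big\|_{C^{d+1}}\le CS^{-1}(1+|j|)^2e^{y^2|j|}.
$$

Since $y^2<y$, summing (15) gives $\|O-Q\|_\infty\le C/S$. So $\|O\|\le K$ for large $S$. Letting $y\uparrow1$ shows $\liminf S^{-1}\log(1/\mathfrak b_K)\ge2$.

**Lower bound.** Since $\phi_q'$ is an even polynomial, $F'$ is a nonzero finite linear combination of the functions $(1+t^2)^{-j-3/2}$, $j\ge0$. By Basset's formula and the asymptotics of the modified Bessel function,

$$
\int_{\mathbb R}(1+t^2)^{-s}e^{-\mathrm i\xi t}\,dt\sim c_s\,\xi^{s-1}e^{-\xi}\qquad(\xi\to\infty),
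$$

with $c_s>0$. The largest $j$ dominates. Thus, for large $\xi$, $\widehat{F'}(\xi)$ is real, has constant sign, and has modulus at least $e^{-\xi}$.

Fix $y>2$ and a nonzero smooth $\varphi\ge0$ supported in $[-1,1]$. Put $k(t)=\int\varphi(\xi-yS)e^{-\mathrm i\xi t}\,d\xi$. Integration by parts gives $|\int Fk'|\ge ce^{-yS}$. Moreover,

$$
\|k'\|_{L^1}\le CS,\qquad \|k'(\cdot-\mathrm iy)\|_{L^1}\le CSe^{-y^2S}.
$$

For any admissible rule, shifting the contour to $\operatorname{Im}t=-y$ and using (10) gives $|\int gk'|\le CSe^{-y^2S/2}$. Hence

$$
CSb\ge\Big|\int(F-g)k'\Big|\ge ce^{-yS}-CSe^{-y^2S/2}.
$$

Since $y^2/2>y$, we get $\mathfrak b_K\ge e^{-(y+o(1))S}$. Letting $y\downarrow2$ proves Theorem 3.3. ∎

## E Accumulated noise and stationarity

We prove Theorem 4.1. Its depth condition says that $m_\ell\Lambda\le p$ for every block, which implies $m_\ell\le\Lambda$. Truncation gives $\|O_t\|\le\tau$ surely, and clipping gives $\|\bar g_j\|_F\le C_{\rm cl}$. Thus

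$$
\|g_{j+1}-g_j\|_*\le\tau L\eta,\qquad \|g_j\|_*\le\sqrt R\,C_{\rm cl}+\|\bar g_j-g_j\|_* . \tag{16}
$$

### E.1 Momentum tracking

Fix $t$. Let $w_j=\beta^{t-j}/s_t$ and $\hat g_t=\sum_{j\le t}w_j\bar G_j$. Decompose

$$
\hat g_t-g_t=\sum_jw_j(\bar g_j-g_j)+\sum_jw_j(\bar G_j-\bar g_j)+\sum_jw_j(g_j-g_t).
$$

The terms $\bar G_j-\bar g_j$ are martingale differences with Frobenius second moment at most $(1-\pi)C_{\rm cl}^2/B$. Using $\|\cdot\|_*\le\sqrt R\|\cdot\|_F$ for the second sum and (16) for the third,

$$
\mathbb E\|\hat g_t-g_t\|_*\le\mathcal B_T+C_{\rm cl}\sqrt{\frac{R(1-\pi)}B}\,\frac{\nu_t}{\nu s_t}+\frac{\tau L\eta}{1-\beta}. \tag{17}
$$

### E.2 Reduction to the true gradient

Let $Q$ act blockwise with the regularizers $\gamma_{\ell,t}$. Realize the probe as $\nu_tU_t=\nu\sum_{j\le t}\beta^{t-j}U_{t,j}$, with fresh independent standard Gaussians $U_{t,j}$. Put

$$
V_j=\nu\sum_{l=1}^{j}\beta^{j-l}(E_l+\mathrm iU_{t,l}),\qquad
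\|V\|_\circ=\max_\ell\frac{20\Lambda\|V^{(\ell)}\|}{\gamma_{\ell,t}} .
$$

Then $M_t+\mathrm i\nu_tU_t=s_t\hat g_t+V_t$.

For $j\le t$, both $V_j$ and $V_t-\beta^{t-j}V_j$ have the law of $\Xi$ times a scalar at most $\nu_t$. For either of them, (8) and a union bound give $\Pr\{\|V\|_\circ>s/2\}\le e^{-s^2h}$ for $s\ge1$. In particular,

$$
\Pr\{\|V\|_\circ>1/2\}\le e^{-h},\qquad \mathbb E\|V\|_\circ\le1. \tag{18}
$$

For a real tuple $g$ and $\|V\|_\circ\le1$, define

$$
J(g,V)=g\cdot Q(s_tg+V),\qquad \widetilde J(g,V)=J(g,V)-J(g,0),\qquad \Psi_t=J(g_t,0).
$$

By Lemma A.3, rescaled and summed over blocks, $J$ and $\widetilde J$ are $C$-Lipschitz in $g$ for $\|\cdot\|_*$. Both are holomorphic in $V$ near the unit ball.

Let $I$ be the indicator of $\{\|V_t\|_\circ\le1\}$. When $I=1$, no truncation occurs, and

$$
g_t\cdot O_t\ge\operatorname{Re}J(\hat g_t,V_t)-\tau\|\hat g_t-g_t\|_*
\ge\Psi_t+\operatorname{Re}\widetilde J(g_t,V_t)-C\|\hat g_t-g_t\|_* .
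$$

When $I=0$, we have $g_t\cdot O_t\ge\Psi_t-(\tau+1)\|g_t\|_*$. By (16) and (18),

$$
\mathbb E[g_t\cdot O_t]\ge\mathbb E\Psi_t-\big|\mathbb E[I\widetilde J(g_t,V_t)]\big|
-C\Big(\mathbb E\|\hat g_t-g_t\|_*+\mathcal B_T+e^{-h}\sqrt R\,C_{\rm cl}\Big). \tag{19}
$$

### E.3 Decoupling the gradient from the noise

For $0\le j<t$, let $\mathcal H_j$ be generated by $\mathcal F_j$ and $U_{t,1},\dots,U_{t,j}$. Let $\varphi$ be an $\mathcal H_j$-measurable function, holomorphic near the unit ball of $\|\cdot\|_\circ$. Suppose $\varphi(0)=0$ and $|\varphi|\le\mathsf M$ on that ball, with $\mathsf M$ also $\mathcal H_j$-measurable. We claim that

$$
\big|\mathbb E[I\varphi(V_t)\mid\mathcal H_j]\big|\le\mathsf M\min\big\{1,\ 2\beta^{t-j}\|V_j\|_\circ+e^{-h}\big\}. \tag{20}
$$

Write $V_t=V'+V''$ with $V'=\beta^{t-j}V_j$. Then $V'$ is $\mathcal H_j$-measurable and $V''$ is independent of $\mathcal H_j$. The bound $\mathsf M$ always holds, and it proves (20) when $\|V'\|_\circ>1/2$.

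Suppose $\|V'\|_\circ\le1/2$. Then $I=1$ on $\{\|V''\|_\circ\le1/2\}$. By (9), this event contributes $\varphi(V')$ times its probability. Schwarz's lemma gives $|\varphi(V')|\le\mathsf M\|V'\|_\circ$. By (18), the complement contributes at most $\mathsf Me^{-h}$. This proves (20).

Now set $k=\lceil h/(1-\beta)\rceil$ and $j_0=\max(0,t-k)$, and telescope:

$$
\widetilde J(g_t,\cdot)=\widetilde J(g_{j_0+1},\cdot)+\sum_{j=j_0+1}^{t-1}\big[\widetilde J(g_{j+1},\cdot)-\widetilde J(g_j,\cdot)\big].
$$

The $j$th bracket is $\mathcal F_j$-measurable, vanishes at $0$, and is bounded by $CL\eta$ by (16). By (18) and (20), the brackets together contribute at most

$$
CL\eta\Big(\frac2{1-\beta}+ke^{-h}\Big)\le\frac{CL\eta}{1-\beta}.
$$

The first term is $\mathcal F_{j_0}$-measurable and bounded by $C\sqrt R\,C_{\rm cl}+C\|\bar g_{j_0+1}-g_{j_0+1}\|_*$. Either $j_0=0$ and $V_{j_0}=0$, or $\beta^{t-j_0}\le e^{-h}$. Apply (20), using the second entry of the minimum for the deterministic part of this bound and the first entry for the random part. Altogether,

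$$
\big|\mathbb E[I\widetilde J(g_t,V_t)]\big|\le C\Big(\frac{L\eta}{1-\beta}+\mathcal B_T+e^{-h}\sqrt R\,C_{\rm cl}\Big). \tag{21}
$$

### E.4 Descent and conversion to norms

By (2), $f(W_t)\le f(W_{t-1})-\eta\,g_t\cdot O_t+L\eta^2\tau^2/2$. Sum over $t$ and use (17), (19) and (21). This gives

$$
\frac1T\sum_{t=1}^T\mathbb E\Psi_t\le C\mathcal X. \tag{22}
$$

Let $x_{\ell,1},\dots,x_{\ell,m_\ell}$ be the singular values of $g_t^{(\ell)}$. Put $u_{\ell,t}=\gamma_{\ell,t}/(\Lambda s_t)=240\sqrt{\bar n_\ell}\,\nu_t/s_t$. Lemma A.1(a) and $\Lambda\ge m_\ell$ give

$$
\Psi_t\ge\sum_{\ell,j}\frac{x_{\ell,j}^2}{x_{\ell,j}+u_{\ell,t}+\|g_t^{(\ell)}\|_F/m_\ell}.
$$

The denominators sum to at most $2\|g_t\|_*+\sum_\ell m_\ell u_{\ell,t}$. Each is at most $2\|g_t\|_F+\max_\ell u_{\ell,t}$. Using Cauchy–Schwarz for the first inequality below, we obtain

$$
\|g_t\|_*^2\le\Psi_t\Big(2\|g_t\|_*+\sum_\ell m_\ell u_{\ell,t}\Big),\qquad
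\|g_t\|_F^2\le\Psi_t\Big(2\|g_t\|_F+\max_\ell u_{\ell,t}\Big).
$$

For nonnegative numbers, $x^2\le\Psi(2x+u)$ implies $x\le2\Psi+\sqrt{\Psi u}$. Take expectations, average over $t$, and apply Cauchy–Schwarz with (22). Since $T^{-1}\sum_t\nu_t/s_t=\nu\Gamma_T$, this proves (3) and (4). ∎
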